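\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\cC}{\mathcal{C}}

\title{node2vec random walks on near-critical percolation clusters:\\ ratchets, traps \& subdiffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

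\begin{document}
\maketitle

\begin{abstract}
The node2vec random walk gives weights $\alpha,\beta,\gamma>0$ to backtracking moves, moves within triangles and all other moves. This rule is local and has no preferred direction. We show that an arbitrarily small difference between $\beta$ and $\gamma$ nevertheless destroys diffusion on slightly supercritical percolation clusters. We treat Bernoulli bond percolation on the triangular lattice, and on $\ZZ^d$, $d\ge2$, with edges up to a fixed sup-norm distance. For the latter lattices we assume that critical clusters are finite, which a recent preprint establishes in every dimension. For every $\beta\ne\gamma$ and every $\kappa>0$, we prove that if $p>p_c$ is close enough to $p_c$, then the walk on the infinite cluster eventually moves less than $n^\kappa$ in $n$ steps. On the triangular lattice one can take $\kappa$ of order $\sqrt{(p-p_c)|\log(p-p_c)|}$. For $\beta=\gamma$, in contrast, the displacement exponent is at least $1/(2d)$ on every infinite cluster. On large tori, with $\beta\neq\gamma$ and $p$ close enough to $p_c$, the mixing time exceeds any prescribed power of the side length, and the stationary distribution drops below any prescribed negative power on every long path. The trapping argument needs no invariant measure. A triangle with one arm acts as a ratchet, and we show that critical percolation puts such ratchets in series at an arbitrarily small cost per ratchet.
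\end{abstract}

\section{Introduction: local triangles, disorder and trapping}

Random walk on a percolation cluster is the basic model of transport in a disordered network. On the infinite cluster of the hypercubic lattice, the simple random walk (SRW) is diffusive for every $p>p_c$. It satisfies Gaussian heat kernel bounds~\cite{Barlow} and converges to Brownian motion~\cite{SiSz,BB,MP}. The Brownian limit survives when the open edges receive bounded i.i.d.\ conductances~\cite{BP}. Strong trapping has been obtained in related models by adding a further ingredient. An external field pushes the walk into dead ends and can reduce its speed to zero~\cite{BaDh,BGP,Sz,FH}. Without a field, subdiffusivity occurs in specially constructed dependent environments~\cite{BrDu} and under a strong attraction to entire subcritical clusters~\cite{PV}.

This paper concerns the \emph{node2vec random walk}, introduced in~\cite{GL} for network embedding. It remembers its previous position and gives weight $\alpha$ to going back, $\beta$ to moving within a triangle and $\gamma$ to any other move. When $\beta=\gamma$, its Markovian representation on directed edges is bistochastic~\cite{MM}, as for the non-backtracking walks whose recurrence was studied by Hermon~\cite{Hermon}. For $\beta\ne\gamma$, Schroeder and Stegehuis~\cite{SS} found the stationary distribution on household models. Avena, Bet, Schroeder and Stegehuis~\cite{ABSS} began the study of the long-run behavior on general graphs. They showed that on regular graphs the walk has an explicit invariant measure and satisfies a directed form of detailed balance, and they deduced that it is recurrent on the triangular lattice.

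All these results on node2vec go through a known invariant measure. In a typical network, degrees and triangle counts vary irregularly and no such measure is available. One may still hope that these local irregularities average out, at least when $\beta$ is close to $\gamma$, so that node2vec explores the network at the same rate as the SRW. The simplest test is to delete edges of the triangular lattice at random. We show that near the percolation threshold the irregularities do not average out, for any $\beta\ne\gamma$, and that the same happens in higher dimensions.

\paragraph{Main contributions at a glance and paper organization}
Section~\ref{sec:model} defines the model and describes the walk through its transmission probabilities across two-terminal graphs. The results are stated in Section~\ref{sec:results}, for $\alpha,\beta,\gamma>0$ and for the lattices of Section~\ref{sec:model} with finite critical clusters. Theorem~\ref{thm:main} says that for $\beta\neq\gamma$ the displacement exponent tends to zero as $p\downarrow p_c$. To our knowledge, this is the first proof that an arbitrarily weak, finite-range and isomorphism-invariant change of the SRW rule can make the walk subdiffusive on a supercritical Bernoulli cluster. Theorem~\ref{thm:planar} gives a rate on the triangular lattice, and Proposition~\ref{prop:equal} shows that $\beta\ne\gamma$ is necessary. Theorem~\ref{thm:torus} draws the consequences for stationarity and mixing. Section~\ref{sec:examples} explains the mechanism through examples. The percolation estimates are proved in Section~\ref{sec:perc} and the statements about the walk in Section~\ref{sec:walk}.

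Several ingredients have classical origins. Our traps are the potential valleys of one-dimensional random walk in random environment~\cite{KKS,Sinai}; see~\cite{HB} for the physics of biased diffusion in disordered media. Placing a trap in unexplored territory each time the walk sets a record is a standard device, used for biased walks in~\cite{BGP,Sz}. The exploration of a cluster one pivotal edge at a time comes from Menshikov~\cite{Men}. The local surgery is in the spirit of Kesten's pattern theorem~\cite{K63} and of Aizenman and Grimmett~\cite{AG}. What is new is that the node2vec rule generates a random potential by itself, and that the cost of a valley per unit of depth vanishes at $p_c$.

\section{The model and its two-terminal representation}\label{sec:model}

\begin{definition}[node2vec random walk]
Let $G$ be a locally finite simple graph and let $\alpha,\beta,\gamma>0$. For $u\sim v\sim x$, set
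\[
\lambda(u,v,x)\coloneqq\begin{cases}\alpha,&\text{if }x=u,\\ \beta,&\text{if }x\sim u,\\ \gamma,&\text{otherwise,}\end{cases}
\qquad\qquad \Sigma(u,v)\coloneqq\sum_{x\sim v}\lambda(u,v,x).
\]
Given its past, with $X_{n-1}=u$ and $X_n=v$, the node2vec random walk moves to $x\sim v$ with probability $\lambda(u,v,x)/\Sigma(u,v)$.
\end{definition}

The pairs $(X_{n-1},X_n)$ form a Markov chain on directed edges, the \emph{edge chain}. It is irreducible if $G$ is connected \cite[Theorem 3.1 and Remark 3.3]{ABSS}. If $G$ is also finite, we write $\vec\pi$ for its stationary distribution and $\pi(v)\coloneqq\sum_u\vec\pi(u,v)$. We measure the triangle bias by
\begin{equation}\label{eq:eps}
\eps\coloneqq\log\frac{(\alpha+3\gamma)(\alpha+\beta+\gamma)}{(\alpha+2\gamma)(\alpha+\beta+2\gamma)}
=\log\Big(1+\frac{\gamma(\beta-\gamma)}{(\alpha+2\gamma)(\alpha+\beta+2\gamma)}\Big).
\end{equation}
Note that $|\eps|<1$, and that $\eps=0$ exactly when $\beta=\gamma$.

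\paragraph{Lattices and percolation}
Let $|x|$ be the sup norm on $\ZZ^d$ and $\Lambda_r\coloneqq\{x:|x|\le r\}$. The unit vectors are $\ee_1,\dots,\ee_d$, and $\one$ is their sum. Throughout, $\LL$ is one of the following graphs.
\begin{itemize}
\item The triangular lattice $\TT$, with vertex set $\ZZ^2$ and $x\sim y$ if $\pm(x-y)\in\{\ee_1,\ee_2,\ee_1+\ee_2\}$. Here we set $d=2$ and $\varrho=1$.
\item The lattice $\ZZ^d_\varrho$ for integers $d\ge2$ and $\varrho\ge1$, with $x\sim y$ if $0<|x-y|\le\varrho$.
\end{itemize}
Translations, coordinate permutations and $x\mapsto-x$ are symmetries of $\LL$, so the $2d$ directions $\pm\ee_i$ are equivalent. Let $\Delta$ be the degree of $\LL$. On any subgraph of $\LL$, every possible step of the walk has probability at least
\[
c_0\coloneqq\frac{\min(\alpha,\beta,\gamma)}{\Delta\max(\alpha,\beta,\gamma)}.
\]
An edge \emph{meets} a set of vertices if it has an endpoint there, and lies \emph{inside} the set if it has both. In inclusions we identify a subgraph with its vertex set.

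Under $P_p$, the edges of $\LL$ are open independently with probability $p$. Let $\cC$ be the open cluster of $0$, viewed as a graph, and let $p_c\in(0,1)$ be the critical parameter. We run the walk on $\cC$, so that degrees and triangles are those of the open graph. It starts at $0$ with a uniform first step, and stays there if $0$ is isolated. We write $\PP_p$ for the joint law of the configuration and the walk, and
\[
R_n\coloneqq\max_{k\le n}|X_k|.
\]
Our only assumption on $\LL$ is that critical clusters are finite:
\begin{equation}\label{eq:C}\tag{FC}
\theta_r\coloneqq P_{p_c}(\cC\not\subset\Lambda_r)\longrightarrow0\qquad\text{as }r\to\infty.
\end{equation}
This is classical for $\TT$~\cite{Wierman}. It is known for $\ZZ^2_\varrho$~\cite{DST}, and for $\ZZ^d_\varrho$ with $d>6$ and $\varrho$ large~\cite{HS}. The recent preprint~\cite{OAI} proves it for all quasi-transitive graphs with $p_c<1$, which covers every $\LL$ above. We keep \eqref{eq:C} in the statements to make this dependence visible.

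\paragraph{Two-terminal representation}
A \emph{two-terminal graph} $(H,a,b)$ is a finite connected graph with two marked vertices, possibly equal. Attach two new leaves $a'\sim a$ and $b'\sim b$. Let $t^+(H)$ be the probability that the walk started along $(a',a)$ reaches $b'$ before returning to $a'$. Define $t^-(H)$ with the two sides exchanged. The \emph{voltage} of $H$ is
\[
V(H)\coloneqq\log\big(t^+(H)/t^-(H)\big).
\]
It changes sign when the terminals are exchanged. Bridges lie in no triangle. Hence $t^\pm(H)$ are also the transmission probabilities across $H$ in any larger graph in which $aa'$ and $bb'$ are bridges and are the only edges leaving $H$.

The \emph{series composition} $H_1*H_2$ joins the second terminal of $H_1$ to the first terminal of $H_2$ by a new edge.

\begin{lemma}[Series law]\label{lem:series}
Let $H=H_1*\dots*H_k$ and $V_j\coloneqq V(H_1)+\dots+V(H_j)$, with $V_0=0$. Then
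\begin{equation}\label{eq:series}
V(H)=V_k,\qquad \frac1{t^+(H)}\le\sum_{j=1}^k\frac{e^{-V_{j-1}}}{t^+(H_j)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $k=2$ and $t_i^\pm=t^\pm(H_i)$. Summing over the number of crossings of the joining edge gives
\[
t^\pm(H)=\frac{t_1^\pm t_2^\pm}{1-(1-t_1^-)(1-t_2^+)}.
\]
Thus $V$ is additive, and $1/t^+(H)=1/t_1^++e^{-V(H_1)}(1/t_2^+-1)$. Now use induction.
\end{proof}

An edge of $(H,a,b)$ is \emph{pivotal} if its removal separates $a$ from $b$. Let $N(H)$ be the number of pivotal edges. Removing them leaves $N(H)+1$ components, called \emph{beads}. Each bead is a two-terminal graph, whose terminals are the points where paths from $a$ to $b$ enter and leave it, and $H$ is the series composition of its beads.

\begin{definition}[Bricks]
A \emph{brick of length} $M\ge1$ is a two-terminal graph $(H,0,b)$ such that $H$ is a subgraph of $\LL$ contained in $\{0\le x_1\le M\}$ and $b_1=M$. For a nonnegative function $f$ of bricks, set
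\[
Z_{M,p}[f]\coloneqq\sum_{(H,0,b)\text{ of length }M}w_p(H)\,f(H,0,b)\in[0,\infty].
\]
Here $w_p(H)$ is the $P_p$-probability that $H$ is an open cluster, that is, that its edges are open and all other edges meeting it are closed.
\end{definition}

\section{Main results}\label{sec:results}

Our first result shows that any triangle bias makes the walk slower than any given power, on an interval of supercritical parameters.

\begin{theorem}[node2vec is subdiffusive near criticality]\label{thm:main}
Let $\LL$ satisfy \eqref{eq:C}, and let $\alpha,\beta,\gamma>0$ with $\beta\ne\gamma$. For every $\kappa>0$ there is $\delta>0$ such that, for every $p\in[p_c,p_c+\delta]$,
\begin{equation}\label{eq:main}
\PP_p(R_n\ge n^\kappa)\le\exp(-n^{\kappa/4})\qquad\text{for all large }n.
\end{equation}
In particular, almost surely $R_n<n^\kappa$ for all large $n$.
\end{theorem}

For $p>p_c$ the cluster $\cC$ is infinite with positive probability, so the last statement also holds conditionally on this event. Taking $\kappa<1/2$ gives $X_n/\sqrt n\to0$ almost surely, which excludes a nondegenerate Brownian limit. On the triangular lattice we can relate $\kappa$, $p$ and the bias.

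\begin{theorem}[Rate on the triangular lattice]\label{thm:planar}
Let $\LL=\TT$. There are absolute constants $C<\infty$ and $p_0>p_c$ such that, for all $\alpha,\beta,\gamma>0$ with $\beta\ne\gamma$ and all $p\in(p_c,p_0)$, the bound \eqref{eq:main} holds with
\[
\kappa=\frac{C}{|\eps|}\sqrt{(p-p_c)\log\frac1{p-p_c}}.
\]
\end{theorem}

The slowdown is caused by the triangle bias. Backtracking and the geometry of the cluster cannot produce it alone.

\begin{proposition}[No triangle bias]\label{prop:equal}
Let $\alpha>0$ and $\beta=\gamma>0$. On every infinite connected subgraph of $\LL$ containing $0$, almost surely $\liminf_{n}\log R_n/\log n\ge1/(2d)$.
\end{proposition}

At criticality this gives an exact dichotomy. The \emph{incipient infinite cluster} is the weak limit of $P_{p_c}(\,\cdot\mid\cC\not\subset\Lambda_m)$ as $m\to\infty$, whenever the limit exists; see~\cite{K86} for the planar case.

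\begin{corollary}[Dichotomy at criticality]\label{cor:iic}
Let $\LL$ satisfy \eqref{eq:C}, suppose that its incipient infinite cluster exists, and let $\alpha,\beta,\gamma>0$. On this cluster, $\log R_n/\log n\to0$ almost surely if and only if $\beta\ne\gamma$.
\end{corollary}

We finally turn to finite graphs. The mixing time is the first time at which the edge chain is within $1/4$ of $\vec\pi$ in total variation, from every initial edge. Distances on the torus are measured in the sup norm.

\begin{theorem}[Stationarity and mixing]\label{thm:torus}
Let $\LL$ satisfy \eqref{eq:C}, and let $\alpha,\beta,\gamma>0$ with $\beta\ne\gamma$. For every $K\ge2$ there is $\delta>0$ such that the following holds for each $p\in[p_c,p_c+\delta]$. With probability tending to one as $n\to\infty$, every open cluster of the torus $\LL/n\ZZ^d$ satisfies:
\begin{enumerate}
\item[$(i)$] each path in the cluster whose endpoints are at distance at least $n^{1/K}$ contains a vertex $v$ with $\pi(v)\le n^{-K}$;
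\item[$(ii)$] if the cluster contains such a path, then its mixing time is at least $n^K$.
\end{enumerate}
\end{theorem}

For $\beta=\gamma$ the stationary distribution is proportional to the degree, so that $\pi(v)\ge1/(\Delta n^d)$ at every vertex. For $\beta\ne\gamma$ and $p$ close to $p_c$, the vertices with this much mass form only small islands.

\section{Discussion and Examples}\label{sec:examples}

The triangle with one arm is used in \cite[Example 4.2]{ABSS} to show that the edge chain is not bistochastic. Placed between two bridges, it drives the walk in one direction.

\begin{example}[The ratchet]\label{ex:ratchet}
Let $H$ be a triangle $\{a,b,x\}$ with a leaf $y$ attached to $b$. We claim that $V(H)=\eps$. Put $m=1$ on the three edges of the triangle, and
\[
m(a'a)=\frac{\alpha+2\gamma}{\alpha+\beta+\gamma},\qquad m(bb')=m(by)=\frac{\alpha+3\gamma}{\alpha+\beta+2\gamma}.
\]
For each $v\in H$, the ratio $\Sigma(u,v)/m(uv)$ is the same for all neighbors $u$ of $v$. Consider a trajectory $a'=x_0,x_1,\dots,x_k=b'$ with $x_1,\dots,x_{k-1}\in H$. Since $\lambda$ is invariant under reversal, its probability divided by that of the reversed trajectory is
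\[
\prod_{i=1}^{k-1}\frac{\Sigma(x_{i+1},x_i)}{\Sigma(x_{i-1},x_i)}=\prod_{i=1}^{k-1}\frac{m(x_ix_{i+1})}{m(x_{i-1}x_i)}=\frac{m(bb')}{m(a'a)}=e^\eps.
\]
Summing over trajectories proves the claim. If the leaf is attached to $a$ instead, the voltage is $-\eps$.
\end{example}

We call a bead of a subgraph of $\LL$ a \emph{ratchet} if it has one of these two forms and its leaf is adjacent in $\LL$ to both of its terminals. Let $N_\triangle(H)$ be the number of ratchets of $H$. To \emph{flip} a ratchet is to attach its leaf to the other terminal. This reverses its voltage, and changes neither $w_p(H)$ nor the other beads.

\begin{example}[A chain of ratchets]
Let $\beta\ne\gamma$ and put identically oriented ratchets in a bi-infinite series. By \eqref{eq:series}, the probability of crossing $k$ of them in the favorable direction is bounded below uniformly in $k$. So node2vec is transient, while the SRW is recurrent. Multiplying the weights $m$ by $e^{k\eps}$ on the $k$-th ratchet gives a measure on directed edges that satisfies the edge directed detailed balance of~\cite{ABSS}. The recurrence criterion \cite[Theorem 3.10]{ABSS} therefore needs a further hypothesis, such as uniform upper and lower bounds on that measure. This graph is not regular, so the example does not affect the regular case.
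\end{example}

On a percolation cluster the ratchets point either way with equal probability. The following heuristic explains why they still matter. Suppose that a dead end with $k$ ratchets in series has probability $e^{-\eta k}$. Their voltages add up to $h$ with probability about $\exp(-h^2/(2k\eps^2))$. Optimizing over $k$, a trap with escape time $e^h$ has probability about $\exp(-h\sqrt{2\eta}/|\eps|)$. Very deep traps are thus common if $\eta$ is small. The proof has to show that $\eta$ vanishes at $p_c$, and it has to control the other beads, whose voltages are unknown and could cancel those of the ratchets. Bricks are designed for this: they can be placed side by side, and they can be reversed without changing their weight.

\begin{remark}[Scope of the results]
We exclude $\alpha=0$ because the walk is then undefined at leaves. For $\beta\ne\gamma$ we prove upper bounds on the displacement only, and we do not claim that the rate in Theorem~\ref{thm:planar} is sharp. We leave open whether the walk is diffusive for $p$ close to $1$, and whether it is recurrent on planar supercritical clusters.
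\end{remark}

\section{Proofs of the percolation estimates}\label{sec:perc}

We use the Harris inequality $P_p(A\cap B)\ge P_p(A)P_p(B)$ for two increasing or two decreasing events. We also use the BK inequality $P_p(A\circ B)\le P_p(A)P_p(B)$ for the disjoint occurrence of increasing events depending on finitely many edges. See~\cite{Grimmett} for both. Finally, the susceptibility is infinite at criticality~\cite{AN}:
\begin{equation}\label{eq:chi}
\sum_xP_{p_c}(0\lr x)=\infty.
\end{equation}
Constants $c,C\in(0,\infty)$ may change from line to line. The section proves the following two statements.

\begin{proposition}[Critical bricks have many pivotal edges]\label{prop:pivotal}
Assume \eqref{eq:C}. Then $\sup_MZ_{M,p_c}[e^{\eta N}]=\infty$ for every $\eta>0$.
\end{proposition}

\begin{proposition}[From pivotal edges to voltage]\label{prop:voltage}
There are $c>0$ and an integer $g$, depending only on $\LL$, such that for all $p\in[p_c,(1+p_c)/2]$, $\xi\in(0,1]$ and $M\ge1$,
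\[
Z_{M+2g,p}[e^{\xi V}]\ge c\,Z_{M,p}[e^{c\xi^2\eps^2N}].
\]
\end{proposition}

Until Proposition~\ref{prop:pivotal} is proved, we fix $p=p_c$ and drop it from the notation. We first construct long and thin finite clusters.

\begin{lemma}[Thin clusters]\label{lem:wire}
Assume \eqref{eq:C}. For every $\sigma>0$ there are integers $m,s\ge1$ such that, for every positive multiple $L$ of $m$, the tube $F_L\coloneqq\bigcup_{|k|\le L}(k\one+\Lambda_s)$ satisfies
\[
P(0\lr L\one\text{ in }F_L)\ge e^{-\sigma L},\qquad P\big(\{-L\one,L\one\}\subset\cC\subset F_L\big)\ge e^{-3\sigma L}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chi}, there are arbitrarily large $x$ with $P(0\lr x)\ge|x|^{-d-1}$. Some point $m\one$ with $m\ge|x|$ is a sum of at most $2d$ images of $x$ under linear symmetries of $\LL$. Indeed, on $\ZZ^d_\varrho$ each $2|x|\ee_i$ is a sum of two images. On $\TT$, rotate $x$ by a multiple of $60^\circ$ into the sector $\{0\le x_2\le x_1\}$ and add its reflection in the diagonal. By Harris, $P(0\lr m\one)\ge m^{-2d(d+1)}$. We can therefore fix $m$, and then $W$, such that
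\[
P(0\lr m\one\text{ in }\Lambda_W)\ge e^{-\sigma m}.
\]
Let $F\coloneqq\bigcup_{|k|\le L}(k\one+\Lambda_W)$, so that $|F|\le3L|\Lambda_W|$. By Harris, the first bound holds for every $s\ge W$, and $0$ is connected in $F$ to both $\pm L\one$ with probability at least $e^{-2\sigma L}$.

Choose $s'$ with $(1-\theta_{s'})^{3|\Lambda_W|}\ge e^{-\sigma}$. Consider the event that no $x\in F$ is connected to the complement of $x+\Lambda_{s'}$ without using edges inside $F$. It is independent of the edges inside $F$, and by Harris it has probability at least $(1-\theta_{s'})^{|F|}\ge e^{-\sigma L}$. On this event, $\cC$ stays within distance $s'$ of $F$. Take $s=W+s'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pivotal}]
We grow a chain of small beads from the middle of a thin cluster. The chain supplies the pivotal edges, and the thin cluster ensures that they separate two extreme points.

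Choose $r\ge\varrho$ with $1-\theta_r\ge e^{-\eta/2}$. Let $\sigma=\eta/(40r)$, take $m,s$ from Lemma~\ref{lem:wire}, and let $L$ be a large multiple of $m$. Constants in this proof do not depend on $L$. For $v\in U\subset\ZZ^d$, put
\[
q(U,v)\coloneqq P(v\lr\Lambda_{2L}^c\text{ in }U).
\]

\textit{Step (i): one bead.} Let $v\in U\cap\Lambda_{L+s}$. A \emph{move} from $(U,v)$ is a pair $(D,xy)$ with the following properties:
\begin{itemize}
\item $D\subset U\cap(v+\Lambda_r)$ is a connected subgraph containing $v$ and $x$, and $(D,v,x)$ has no pivotal edge;
\item $y\in U\setminus D$ is a lattice neighbor of $x$.
\end{itemize}
Its weight $w_U(D,xy)$ is the probability that $xy$ and the edges of $D$ are open, and all other edges inside $U$ that meet $D$ are closed. We claim that
\begin{equation}\label{eq:move}
q(U,v)\le e^{\eta/2}\sum_{(D,xy)}w_U(D,xy)\,q(U\setminus D,y).
\end{equation}

Let $Y=(v+\Lambda_r)^c$, which contains $Y'=\Lambda_{2L}^c$, and take all connections in $U$. By BK, the event
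\[
\{v\lr Y'\}\setminus\big(\{v\lr Y'\}\circ\{v\lr Y\}\big)
\]
has probability at least $(1-\theta_r)q(U,v)$. Give each open edge capacity one, and allow each of $Y$ and $Y'$ to absorb one unit of flow. On the above event the maximal flow from $v$ equals one. Since $v$ is connected to both sets, the max-flow min-cut theorem yields a single open edge separating $v$ from $Y$. All such edges occur in the same order on every self-avoiding path from $v$ to $Y$. Let $xy$ be the first, and let $D\ni x$ be the open component of $v$ after its removal. Then $(D,xy)$ is a move, the event defining its weight occurs, and $y\lr Y'$ in $U\setminus D$. The last two events depend on disjoint sets of edges, which proves \eqref{eq:move}.

\textit{Step (ii): a chain of beads.} Let $A$ be a connected subgraph with $\{0,\pm L\one\}\subset A\subset F_L$. Let $Q$ be the smallest rectangular box containing $A$, so that $\Lambda_L\subset Q\subset\Lambda_{L+s}$. Let $k$ be maximal with $k\ee_1\in A$. Since $|x_1-x_2|\le2s$ on $F_L$, we have $0\le k\le2s$. Set $v_0=(k+1)\ee_1$ and $U_0=\ZZ^d\setminus A$. The segment from $v_0$ to $(4s+1)\ee_1$ and the tube $(4s+1)\ee_1+F_{3L}$ both avoid $A$. Hence Lemma~\ref{lem:wire} and Harris give
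\[
q(U_0,v_0)\ge p^{4s+1}e^{-3\sigma L}.
\]

Consider sequences of moves $(D_j,x_jv_j)$ from $(U_{j-1},v_{j-1})$, where $U_j=U_{j-1}\setminus D_j$. Stop at the first $n$ with $D_n\cup\{v_n\}\not\subset Q$. The sets $D_j$ are disjoint, so $n\le|Q|+1$. Also $D_j\cup\{v_j\}\subset v_{j-1}+\Lambda_{2r}$, so $n\ge L/(3r)$ for large $L$. Let $\Pi$ be the product of the weights of the moves. Iterating \eqref{eq:move} and using $q\le1$ at the end gives $q(U_0,v_0)\le\sum e^{\eta n/2}\Pi$, where the sum is over stopped sequences. Therefore
\begin{equation}\label{eq:chain}
\sum e^{\eta n}\,\Pi\ge c\exp\Big(\frac{\eta L}{6r}-3\sigma L\Big).
\end{equation}

\textit{Step (iii): a brick.} Let $H\subset\Lambda_{2L}$ be the union of $A$, the edge from $k\ee_1$ to $v_0$, and a stopped sequence of moves. Then $w(H)\ge p(1-p)^\Delta w(A)\Pi$. The set $D_n\cup\{v_n\}$ extends beyond some face of $Q$. Its diameter is at most $4r$, so it does not reach the opposite face. In the direction normal to these faces, $H$ thus has one extreme vertex $b\in D_n\cup\{v_n\}$ and an opposite extreme vertex $a\in A$. At least $n$ pivotal edges separate them, namely the edge leaving $A$ and the edges $x_jv_j$ with $j<n$.

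A symmetry of $\LL$ maps $(H,a,b)$ to a brick of length at most $4L$. The triple $(H,v_0,v_n)$ determines $A$ and the moves, because its pivotal edges are exactly the edges $x_jv_j$. So each brick arises at most $CL^{3d}$ times. By Lemma~\ref{lem:wire}, $\sum_Aw(A)\ge e^{-3\sigma L}$. Together with \eqref{eq:chain}, this yields
\[
\sum_{M\le4L}Z_{M}[e^{\eta N}]\ge cL^{-3d}\exp\Big(\frac{\eta L}{6r}-6\sigma L\Big)=cL^{-3d}\exp\Big(\frac{\eta L}{60r}\Big).
\]
Divide by $4L$ and let $L\to\infty$.
\end{proof}

We next turn pivotal edges into ratchets. The cluster may pass many times through the neighborhood of a given pivotal edge. Simply clearing that neighborhood could cut off most of the other pivotal edges. The following lemma reconnects all the passages in series instead.

Let $B_j(z)$ be the ball of radius $j$ around $z$ in the graph metric of $\LL$. Write $B_j=B_j(0)$ and $S_j=B_j\setminus B_{j-1}$. On $\TT$ the sphere $S_j$ is a hexagonal cycle. On $\ZZ^d_\varrho$ it is $\Lambda_{j\varrho}\setminus\Lambda_{(j-1)\varrho}$, a disjoint union of $2d$ rectangular boxes. In both cases, for $j\ge2$, it is $2$-connected and can be partitioned into at most $2d$ lattice paths.

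\begin{lemma}[Rewiring]\label{lem:rewire}
There is $\ell\ge4$, depending only on $\LL$, with the following property. Let $B=B_\ell(z)$. Suppose that $a,b\notin B$ lie in the same finite open cluster, and that some edge inside $B$ is pivotal for them. Then the edges meeting $B$ can be changed so that:
\begin{enumerate}
\item[$(i)$] $a$ and $b$ remain connected, and their cluster gains no vertex outside $B$;
\item[$(ii)$] every pivotal edge that does not meet $B$ remains pivotal;
\item[$(iii)$] one of the beads is a ratchet contained in $B_1(z)$, with terminals $z$ and $z+\ee_1$ in some order.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $z=0$. Let $\Gamma$ be an open self-avoiding path from $a$ to $b$ with the fewest vertices in $B$. Delete $B$ from the open graph, and let $O_1,O_2,\dots$ be the remaining components that intersect $\Gamma$. By minimality, each $\Gamma\cap O_i$ is a single interval of $\Gamma$.

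Close all edges meeting $B$, except the edges of $\Gamma$ with exactly one endpoint in $B$. At least one edge of $\Gamma$ gets closed. Add a fictitious edge from $b$ to $a$ to the surviving edges of $\Gamma$. These edges then form vertex-disjoint paths, which we call \emph{strands}. We call their endpoints \emph{loose ends}, and two loose ends of the same strand \emph{partners}. For $j=\ell$, the strands avoid $B_{j-1}$ and all loose ends lie in $S_j$. Joining two loose ends that are not partners, by opening a path through unused vertices, merges two strands into one. The following round passes from $j\ge4$ to $j-1$.

\textit{Step (a).} As long as two adjacent loose ends are not partners, open the edge between them. Afterwards, adjacent loose ends are always partners.

\textit{Step (b).} Extend each loose end by one edge into $S_{j-1}$, so that the new ends are distinct. We check that this is possible.

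On $\TT$, let $x_0,\dots,x_j$ be a side of $S_j$ and $y_0,\dots,y_{j-1}$ the corresponding side of $S_{j-1}$. By Step (a), some $x_k$ with $k\in\{1,2,3\}$ is not a loose end. Send $x_i$ to $y_i$ for $i<k$ and to $y_{i-1}$ for $i>k$. Corners go to corners, so the six maps are consistent and jointly injective.

On $\ZZ^d_\varrho$, let $k=(j-1)\varrho$ and let $\phi$ truncate each coordinate to $[-k,k]$. We send a loose end $u$ to $\phi(u)$, with one exception. If $\phi(u)=\phi(u')$ for two loose ends, then they are adjacent, hence partners. Name them so that $k\le|u_i|<|u_i'|$ for some $i$, and move the $i$-th coordinate of the image of $u$ one further unit towards zero. The new image is still adjacent to $u$. It lies in $S_{j-1}$: this is clear if $\varrho\ge2$, and if $\varrho=1$ then another coordinate of $u$ has modulus $k+1$. Every image is now obtained by moving some coordinates towards zero by at most $\varrho$, without reaching zero. Two loose ends with the same image would therefore be adjacent, hence partners. But partners have distinct images by construction.

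\textit{Step (c).} The only used vertices of $S_{j-1}$ are now the loose ends. Let $m$ be their number, which is even. If $m\ge8d$, partition $S_{j-1}$ into at most $2d$ paths and group the loose ends along each path into consecutive triples. This gives at least $(m-4d)/3$ triples. Treat them in turn, joining the middle end along the path to one of the other two that is not currently its partner. At most $(m+8d)/3\le2m/3$ loose ends remain. If $4\le m<8d$, take a pair of partners and open a shortest path in $S_{j-1}$ from this pair to the other loose ends, which reduces $m$ by two. If $m=2$, do nothing.

Initially there are at most $C\ell^d$ loose ends. After at most $C\log\ell$ rounds only two remain, and we perform one more round. For $\ell$ large we end at some $j\ge3$, with a single strand whose two ends are the only used vertices of $B_j$. Since $S_j$ is $2$-connected, it contains disjoint paths from these ends to the two points $\pm((j-1)\varrho+1)\ee_1$. Open them, and continue along the first axis to $0$ and to $\ee_1$. Finally, open the triangle $\{0,\ee_1,\ee_1+\ee_2\}$ and the edge from $0$ to $-\ee_2$. The vertex $-\ee_2$ is a lattice neighbor of both $0$ and $\ee_1$.

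Discard the fictitious edge. Contract each $O_i$ to a point, and do the same to the triangle with its leaf. The new cluster of $a$ becomes a self-avoiding path from $a$ to $b$ through all these points. This proves $(i)$ and $(iii)$. An old pivotal edge not meeting $B$ lies in some $O_i$, where it separates the two ends of $\Gamma\cap O_i$. It is therefore still pivotal, which proves $(ii)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:voltage}]
Let $g=\ell\varrho+1$ and $M'=M+2g$. We drop $p$ from the notation, and all constants depend only on $\LL$.

\textit{Step (i): symmetrization.} Let $V'$ be the total voltage of the beads that are not ratchets. By Lemma~\ref{lem:series} and Example~\ref{ex:ratchet}, averaging over all flips gives
\[
Z_{M'}[e^{\xi V}]=Z_{M'}\big[e^{\xi V'}\cosh(\xi\eps)^{N_\triangle}\big].
\]
The map $(H,0,b)\mapsto(b-H,0,b)$ is an involution on bricks of length $M'$. It preserves $w$ and $N_\triangle$, and changes the sign of $V'$. We may thus replace $e^{\xi V'}$ by $\cosh(\xi V')\ge1$. With $\eta\coloneqq\xi^2\eps^2/2\le1$, we obtain
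\begin{equation}\label{eq:sym}
Z_{M'}[e^{\xi V}]\ge Z_{M'}\big[(1+\eta)^{N_\triangle}\big].
\end{equation}

\textit{Step (ii): inserting ratchets.} Fix $b$ with $b_1=M'$. Let $J$ be a finite subset of $\{g\le x_1\le M'-g\}$ such that the balls $B_\ell(z)$, $z\in J$, are disjoint. These balls lie in $\{0<x_1<M'\}$. Let $\mathcal P_J$ be the event that $(\cC,0,b)$ is a brick in which each $z\in J$ is an endpoint of a pivotal edge. Let $\mathcal R_J$ be the event that it is a brick with a ratchet with terminals $z,z+\ee_1$ for each $z\in J$.

Starting from a configuration in $\mathcal P_J$, apply Lemma~\ref{lem:rewire} to the balls one after another. Each application preserves the pivotal edges and ratchets at the centers of the other balls, so the result lies in $\mathcal R_J$. Only a fixed set of at most $\Delta|B_\ell||J|$ edges is changed. Resampling these edges shows that
\[
P(\mathcal R_J)\ge\min(p,1-p)^{\Delta|B_\ell||J|}P(\mathcal P_J)\ge c^{|J|}P(\mathcal P_J).
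\]
Multiply by $\eta^{|J|}$ and sum over $J$ and $b$. The left side is at most $Z_{M'}[(1+\eta)^{N_\triangle}]$. For the right side, let $N^*$ count the endpoints of pivotal edges in $\{g\le x_1\le M'-g\}$. We can select at least $N^*/|B_{2\ell}|$ of them with disjoint balls, and every subset of the selection is an admissible $J$. Hence
\[
Z_{M'}\big[(1+\eta)^{N_\triangle}\big]\ge Z_{M'}\big[(1+c\eta)^{N^*/|B_{2\ell}|}\big]\ge Z_{M'}[e^{c\eta N^*}].
\]
Finally, extend a brick $H$ of length $M$ by a straight path of $g$ unit edges at each terminal, and translate. This map into bricks of length $M'$ is injective, loses at most a constant factor in weight, and gives $N^*\ge N(H)$. So the last expression is at least $cZ_M[e^{c\eta N}]$. Combining this with \eqref{eq:sym} completes the proof.
\end{proof}

\section{Proofs of subdiffusivity and slow mixing}\label{sec:walk}

Both Theorem~\ref{thm:main} and Theorem~\ref{thm:planar} follow from a criterion that involves bricks of a single length. Let $T_m\coloneqq\inf\{k:|X_k|\ge m\}$ for $m\geq1$. Given the configuration, the probability of any trajectory up to time $T_m$ depends only on the edges meeting $\Lambda_{m-1}$.

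\begin{proposition}[Trapping criterion]\label{prop:criterion}
There are $c_1,C_1>0$, depending only on $\LL$, such that the following holds. Let $\kappa\in(0,1]$ and $p_*\in[p_c,(1+p_c)/2]$, and suppose that
\begin{equation}\label{eq:criterion}
Z_{M,p_*}\big[e^{c_1\kappa^2\eps^2N}\big]\ge C_1\qquad\text{for some }M.
\end{equation}
Then \eqref{eq:main} holds for all $p$ in a neighborhood of $p_*$.
\end{proposition}

\begin{proof}
Let $\xi=\kappa/2$. By Proposition~\ref{prop:voltage}, we can choose $c_1$ and $C_1$ so that \eqref{eq:criterion} implies $p_*Z_{M+2g,p_*}[e^{\xi V}]>1$. There is then a finite family $\mathcal F$ of bricks of length $M+2g$ such that the function
\[
\psi(\zeta)\coloneqq\sum_{H\in\mathcal F}p\,w_p(H)\,e^{\zeta V(H)}
\]
satisfies $\psi(\xi)>1$ for $p=p_*$. By continuity, the same holds for $p$ near $p_*$. Fix such a $p\in(0,1)$. From now on, constants may depend on $\LL,p,\kappa,\mathcal F$ and $\alpha,\beta,\gamma$.

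\textit{Step (i): a tilted law on bricks.} For $(H,0,b)\in\mathcal F$, consider the event that the edges of $H$ and the edge from $b$ to $b+\ee_1$ are open, and all other edges meeting $H$ are closed. These events are disjoint and have probabilities $p\,w_p(H)/(1-p)$, so $\psi(0)<1$. By convexity there is $\zeta\in(0,\xi)$ with $\psi(\zeta)=1$ and $\psi'(\zeta)>0$. Thus
\[
\nu(H)\coloneqq p\,w_p(H)\,e^{\zeta V(H)}
\]
is a probability measure on $\mathcal F$ under which $V$ has positive mean.

For a sequence of bricks $H_1,\dots,H_k\in\mathcal F$, define $V_j$ as in Lemma~\ref{lem:series}. Call the sequence \emph{good} if $0\le V_j<\log(2n)$ for $j<k$, $V_k\ge\log(2n)$, and $k\le C_2\log n$. A random walk with bounded increments and positive drift stays nonnegative forever with positive probability. By the law of large numbers, for suitable $C_2$ and all large $n$, an i.i.d.\ sequence with law $\nu$ has a good initial segment with probability at least $c$. Good sequences satisfy $V_k\le\log(2n)+C$, so
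\begin{equation}\label{eq:good}
\sum_{\text{good}}\ \prod_{j=1}^kp\,w_p(H_j)=\sum_{\text{good}}e^{-\zeta V_k}\prod_{j=1}^k\nu(H_j)\ge cn^{-\xi}.
\end{equation}

\textit{Step (ii): traps.} Take a vertex $x$ and a good sequence, with second terminals $b^{(1)},\dots,b^{(k)}$. Put $z_1=x+\varrho\ee_1$ and $z_{j+1}=z_j+b^{(j)}+\ee_1$. The \emph{trap} consists of the translates $z_j+H_j$, which lie in disjoint slabs, and the edges from $z_j+b^{(j)}$ to $z_{j+1}$. It ends in the leaf $z_{k+1}$. We say that it is \emph{present at} $x$ if its edges and the edge $xz_1$ are open, and all other edges meeting it are closed. This has probability at least $p(1-p)^\Delta\prod_jp\,w_p(H_j)$. All bricks have the same length, so different sequences give disjoint events. By \eqref{eq:good}, some trap is present at $x$ with probability at least $cn^{-\xi}$.

Suppose that a trap is present and the walk is at $x$. It steps to $z_1$ with probability at least $c_0$. Let $H=H_1*\dots*H_k$. Since all $V_j\ge0$, Lemma~\ref{lem:series} shows that the walk then reaches the leaf before returning to $x$ with probability $t^+(H)\ge c/\log n$. Each excursion from the leaf reaches $x$ with probability
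\[
t^-(H)=e^{-V_k}t^+(H)\le\frac1{2n}.
\]
With probability at least $1/2$, the first $n$ excursions stay in the trap. Altogether, the walk spends its next $n$ steps in the trap with probability at least $c/\log n$.

\textit{Step (iii): the walk finds a trap.} Condition on $T_m<\infty$ and on the trajectory up to $T_m$. The edges not meeting $\Lambda_{m-1}$ are still independent and open with probability $p$. By symmetry, assume that $x=X_{T_m}$ has $x_1\ge m$. All vertices of a trap at $x$ have first coordinate at least $m+\varrho$, so no edge meeting the trap meets $\Lambda_{m-1}$. Moreover, the trap lies in $\Lambda_{m+I-1}$, where $I=\lceil C\log n\rceil$. By Step (ii),
\[
\PP_p\big(T_{m+I}-T_m>n\mid X_0,\dots,X_{T_m}\big)\ge\frac{c\,n^{-\xi}}{\log n}\qquad\text{on }\{T_m<\infty\}.
\]
If $R_n\ge n^{2\xi}$, then $T_{(j+1)I}\le n$ for all $1\le j\le n^{2\xi}/I-1$. Applying the last bound successively with $m=jI$ gives, for large $n$,
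\[
\PP_p(R_n\ge n^{2\xi})\le\exp\big(-c\,n^{\xi}/\log^2n\big)\le\exp(-n^{\xi/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\kappa>1$ the claim is trivial, since $R_n\le\varrho n$. Let $\kappa\le1$. As $\eps\ne0$, Proposition~\ref{prop:pivotal} with $\eta=c_1\kappa^2\eps^2$ verifies \eqref{eq:criterion} at $p_*=p_c$. This proves \eqref{eq:main}, and the almost sure statement follows from the Borel--Cantelli lemma.
\end{proof}

For the rate on $\TT$ we use Kesten's near-critical theory~\cite{K87}. See~\cite{Nolin} for a detailed account in the site case, and \cite[Section 1.4]{GM} for its applicability to bond percolation on $\TT$. For $p\in(p_c,p_0)$ with $p_0$ close enough to $p_c$, the characteristic length $L=L(p)$ has the following properties, with constants independent of $p$.
\begin{itemize}
\item[(K1)] $L\le(p-p_c)^{-C}$. At scales up to a fixed multiple of $L$, open and dual crossings of rectangles of fixed shape have probability at least $c$.
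\item[(K2)] The $P_p$-probability $a_4$ of four alternating arms from an edge to distance $L$ satisfies $L^2a_4\ge c/(p-p_c)$.
\item[(K3)] At the cost of a constant factor, the four arms can be required to land in prescribed, well-separated arcs of length proportional to $L$, and to extend through a fixed arrangement of rectangles at scale $L$ in which the open and the dual rectangles are disjoint.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
We may assume $\kappa\le1$ and $p_0\le(1+p_c)/2$. Let $e$ be the edge from $0$ to $\ee_1$, and let $\mathcal E$ be the event that:
\begin{itemize}
\item an open path through $e$ joins $\{x_1\le-2L\}$ to $\{x_1\ge2L\}$;
\item a path of the dual lattice in the strip $\{|x_1|\le L\}$ joins the top and the bottom of $\Lambda_{4L}$, and $e$ is the only open edge it crosses;
\item a dual circuit in $\Lambda_{4L}\setminus\Lambda_{3L}$, crossing only closed edges, surrounds the origin.
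\end{itemize}
By (K3), $P_p(\mathcal E)\ge ca_4$. On $\mathcal E$, the cluster of $e$ lies in $\Lambda_{4L}$, and $e$ separates each of its leftmost vertices from each of its rightmost vertices.

Let $\mathcal H$ be the set of connected subgraphs of $\Lambda_{5L}$ of positive width that intersect both $\Lambda_{L/2}$ and $\Lambda_L^c$. Give each of them a leftmost and a rightmost vertex as terminals. Summing over the translates of $\mathcal E$ by points of $\Lambda_{L/2}$ and using (K2), we get
\[
\sum_{H\in\mathcal H}w_p(H)N(H)\ge cL^2a_4\ge\frac c{p-p_c}.
\]
On the other hand, $\sum_{\mathcal H}w_p(H)$ is at most the expected number of clusters crossing $\Lambda_L\setminus\Lambda_{L/2}$. This is at most $C$, by (K1) and BK. Hence, for a small constant $c'$, the graphs with $N(H)\ge c'/(p-p_c)$ contribute at least half of the displayed sum. As $N(H)\le CL^2$, their total weight is at least $cL^{-2}$.

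Each graph in $\mathcal H$ is a translate of a brick of length at most $10L$, and each brick arises at most $CL^2$ times. Thus, for every $\eta>0$,
\[
\max_{M\le10L}Z_{M,p}[e^{\eta N}]\ge cL^{-5}\exp\Big(\frac{c'\eta}{p-p_c}\Big).
\]
Take $\eta=c_1\kappa^2\eps^2$ with $\kappa$ as in the theorem. By (K1), the right side exceeds $C_1$ once the constant in the definition of $\kappa$ is large enough. Proposition~\ref{prop:criterion} with $p_*=p$ finishes the proof.
\end{proof}

The remaining proofs use a simple hitting time bound. On a finite connected graph of degree at most $\Delta$, suppose that the edge chain can step from $e$ to $e'$. An excursion from $e$ has mean length $1/\vec\pi(e)$ and begins with $e'$ with probability at least $c_0$. By Wald's identity, the hitting time $\tau_{e'}$ satisfies
\begin{equation}\label{eq:kac}
\mathbb E_e[\tau_{e'}]\le\frac1{c_0\,\vec\pi(e)}.
\end{equation}

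\begin{proof}[Proof of Proposition~\ref{prop:equal}]
Restrict the given graph to $\Lambda_{m+\varrho}$ and keep the component of $0$. This does not change the walk up to time $T_m$. For $\beta=\gamma$ the edge chain is bistochastic, so $\vec\pi$ is uniform on at most $Cm^d$ directed edges. Summing \eqref{eq:kac} along a path of length at most $Cm^d$ gives $\mathbb E[T_m]\le Cm^{2d}$. By Markov's inequality and Borel--Cantelli, almost surely $T_{2^j}\le j^22^{2dj}$ for all large $j$. The claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iic}]
The case $\beta=\gamma$ is Proposition~\ref{prop:equal}. Let $\beta\ne\gamma$, and let $f\ge0$ depend only on the edges inside $\Lambda_r$. If $\cC\not\subset\Lambda_m$ with $m>r$, then some vertex of $\Lambda_r$ is connected to $\Lambda_m^c$ without using these edges. Hence
\[
E_{p_c}[f\mid\cC\not\subset\Lambda_m]\le|\Lambda_r|\,\frac{\theta_{m-r}}{\theta_m}\,E_{p_c}[f].
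\]
By \eqref{eq:chi}, $\theta_m$ does not decay exponentially, so $\liminf_m\theta_{m-r}/\theta_m=1$. The mean of $f$ on the incipient infinite cluster is therefore at most $|\Lambda_r|E_{p_c}[f]$. Let $f$ be the probability of $\{R_n\ge n^\kappa\}$ given the configuration, with $r=\lceil n^\kappa\rceil+\varrho$. By \eqref{eq:main} at $p=p_c$, the resulting bound is summable in $n$, for every $\kappa>0$. Now apply Borel--Cantelli.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Let $t=\lceil n^{K+d+1}\rceil$ and $\kappa=1/(2K(K+d+1))$, so that $t^\kappa\le2n^{1/(2K)}$. Take $\delta$ from Theorem~\ref{thm:main}. For large $n$, until the walk has moved a distance $t^\kappa$, its law averaged over the configuration is the same on the torus as on $\LL$. Apply \eqref{eq:main}, Markov's inequality and a union bound over the $n^d$ starting vertices. With probability tending to one, the configuration is such that from every vertex the walk moves a distance $t^\kappa$ within $t$ steps with probability at most $1/(5\Delta)$. From every initial directed edge this probability is then at most $1/5$. Fix such a configuration.

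For $(ii)$, start two walks at distance at least $n^{1/K}$ in the same cluster. At all times before $t$, their laws are at total variation distance at least $3/5$. They cannot both be within $1/4$ of $\vec\pi$.

For $(i)$, we may assume that the path $v_0,\dots,v_k$ is self-avoiding, so $k\le n^d$. Suppose that $\pi(v_i)>n^{-K}$ for all $i$. Stationarity gives $\vec\pi(v_i,v_{i+1})\ge c_0\pi(v_i)$. By \eqref{eq:kac}, the walk started along $(v_0,v_1)$ reaches $v_k$ in mean time at most $c_0^{-2}n^{K+d}=o(t)$. It thus moves a distance $n^{1/K}$ within $t$ steps with probability tending to one, a contradiction.
\end{proof}

\end{document}
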